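# An Inherent Trade-off Between Communication and Computation in High-Dimensional Distributed Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the trade-off between communication and computation in distributed stochastic optimization belongs to the problem or only to particular algorithms. We consider $n$ synchronous nodes that seek a point with $\|\nabla f\|^2\le\epsilon$ for an $L$-smooth nonconvex objective on $\mathbb R^p$ with initial gap $\Delta$, using fresh stochastic gradients of variance $\sigma^2$. Suppose that $T=L\Delta/\epsilon$ exceeds a constant and that $p$ exceeds $T$ by a logarithmic factor. We prove that every algorithm broadcasting $B$ bits in total needs
$$\Omega\left(T+\frac{T\sigma^2}{\epsilon\,\min\{n,\;1+B/(pT)\}}\right)$$
parallel gradient steps. The queries, local updates and message encodings are arbitrary, and the bound holds even for i.i.d. data with Gaussian noise. A nested snapshot gradient tracking method attains it up to absolute constants. It does so for every $B$ when the data are i.i.d., and for $B\gtrsim\sqrt n\,pT$ plus an initialization cost when they are not. For i.i.d. data and sufficiently large $p$ and $T$, we also determine the Pareto frontier between communication steps and gradient steps on every connected undirected capacitated graph, up to logarithmic factors.

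## I. Introduction

Distributed training spends two resources: gradient evaluations at the nodes and transmissions between them. We study how one can be exchanged for the other in the problem
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)],\tag{1}$$
where node $i$ accesses the smooth, possibly nonconvex function $f_i$ through stochastic gradients.

Huang *et al.* [1] treat the two costs as a multi-objective problem. Their methods FlexGT and Acc-FlexGT have tunable numbers of local and gossip steps, and they identify the settings that are Pareto-optimal for the resulting upper bounds. Such a frontier describes one family of methods. A different local solver or a better encoding might lie far below it. Our aim is the frontier over all algorithms.

### A. Literature Review

The standard lower bounds for decentralized nonconvex optimization [2], [3] build on the chain functions of [4], [5]. They bound rounds and samples separately. For convex problems with intermittent communication, Woodworth *et al.* [6] couple rounds with local steps. None of these results accounts for the size of a message.

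The closest work does account for it. Tyurin *et al.* [7] found a term in the time complexity that couples the dimension with the gradient variance. Tyurin [8] proved a matching lower bound for i.i.d. data, up to powers of $\log n$, and showed that a slow downlink prevents scaling. He posed the removal of those logarithms as an open problem. In [9] he treated graphs with limited bandwidth through minimum cuts.

The lower bounds of [7], [8] concern zero-respecting methods that transmit randomly chosen coordinates. As far as we know, the lower bound of [9] is also for zero-respecting methods that transmit coordinates. The restriction matters for the proofs. On a chain function one coordinate is new at a time, and an encoder that may inspect the gradient can name it with $\log_2p$ bits.

Lower bounds without such restrictions go back to Tsitsiklis and Luo [10]; see also [11]. They allow unlimited local computation, so they say nothing when all nodes share one objective. Arjevani and Shamir [12] list both assumption-free multi-round bounds and the role of local computation as open questions. Distributed mean estimation does have an unrestricted trade-off between samples and bits [13], [14], and related arguments apply to quantized gradient oracles [15], [16]. These arguments charge for a single estimation problem. We show that $\Omega(T)$ such problems, each of dimension $\Omega(p)$, must be solved one after another.

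**Table I.** Lower bounds related to Problem (1). Here $N$ counts parallel gradient steps and $B$ counts bits. The product bounds apply when $N$ is a small fraction of what one node would need.

| Reference | Algorithms covered | Unit of communication | Joint bound |
|---|---|---|---|
| [2], [3] | zero-respecting | rounds | no |
| [7], [8] | zero-respecting, random sparsifiers | coordinates | yes |
| [10], [11] (convex) | arbitrary messages | bits | no |
| [13], [14] (mean estimation) | all | bits | $NB\gtrsim p\sigma^2/\epsilon$ |
| This paper (high dimension) | all | bits | $NB\gtrsim pT^2\sigma^2/\epsilon$ |

### B. Contributions

All results concern synchronous algorithms that draw a fresh sample for each gradient. The lower bounds require large $T$ and high dimension (Assumption 3).

- We prove the lower bound in the abstract for all algorithms, with no logarithmic loss (Theorem 1). A speedup $s$ over one node, for $s$ above a constant, costs $\Omega(spT)$ bits. The proof uses a new hard function in which $\Omega(T)$ consecutive stages share one block of $\Omega(p)$ coordinates.
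- We give a gradient tracking method that attains the bound (Theorem 2). This determines the frontier up to constants for i.i.d. data, and for non-i.i.d. data at speedups from $\sqrt n$ to $n$ once an initialization cost is covered (Corollary 1).
- On every connected undirected capacitated graph, with i.i.d. data and large enough $p$ and $T$, minimum cuts determine the frontier up to logarithmic factors (Theorem 3). Thus a min-cut description of the kind found in [9] remains valid under arbitrary compression and network coding.

### C. Paper Organization

Section II gives the model and the algorithm. Section III states the results, Section IV proves them, and Section V concludes. Supporting lemmas are in the Appendix. The results are worst-case bounds, and we report no experiments.

### D. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbb S^{m-1}$ for the unit sphere of $\mathbb R^m$. The letters $c,C$ denote positive absolute constants that may change between occurrences, whereas $C_0,\dots,C_3$ are fixed absolute constants. The symbols $\mathcal O,\Omega,\Theta,\gtrsim$ hide only absolute constants. Throughout, $T=L\Delta/\epsilon$.

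## II. Problem Formulation and Algorithm Design

### A. Assumptions and Definitions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** A query of node $i$ at $x$ returns only the vector $\nabla f_i(x;\xi_i)$, for a fresh independent sample $\xi_i\sim\mathcal D_i$. This vector has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

The data are *i.i.d.* if all nodes have the same oracle distribution, so that $f_i=f$. The next assumption is needed only for lower bounds.

**Assumption 3 (High dimension).** For a sufficiently large absolute constant $C_0$,
$$T\ge C_0,\qquad p\ge C_0\,T\ln\big(nT(1+\sigma^2/\epsilon)\big).$$

**Definition 1 (Algorithm).** The nodes know the problem parameters and share a random seed. In a *computation step*, every node may make one query. Queries, messages and the output $\hat x$ of a designated node are arbitrary measurable functions of what the acting node has seen. Budgets must hold for all oracle answers. The algorithm *solves* a class of instances if $\mathbb P(\|\nabla f(\hat x)\|^2\le\epsilon)\ge2/3$ on each of them.

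Memory and arithmetic are free. By Markov's inequality, the guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon/3$ implies the one above.

**Definition 2 (Broadcast model).** All transmissions enter a public record. The seed and the record determine the next action: a computation step, a one-bit broadcast by a specified node, or termination. To allow event triggering, nodes may raise a flag after each computation step. The smallest flagged index is then recorded at a cost of $\lceil\log_2(n(N+1))\rceil$ bits, the length of an address and a time stamp. Silence is recorded for free. The budgets are $N$ computation steps and $B$ bits in total.

Every bit reaches all nodes and is charged once. Restricting who hears a message can therefore only weaken an algorithm.

**Definition 3 (Network model).** The nodes form a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with positive integer capacities $b_e$. In a *communication step*, edge $e$ carries $b_e$ bits in each direction. The budgets are $N$ computation steps and $A$ communication steps, interleaved in an arbitrary order determined by the seed.

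**Definition 4 (Pareto frontier).** For a class of instances, $N^*(B)$ is the least $N$ such that some algorithm with budgets $(N,B)$ solves the class. The frontier of the network model is defined in the same way.

### B. Nested Snapshot Gradient Tracking

FlexGT evaluates its local gradients at one snapshot point. Our method, NSGT, keeps snapshots at all dyadic ages, as in nested variance reduction [17]. It transmits compressed gradient differences, as in [18], using randomized rounding and variable-length codes, as in [19].

Given a target speedup $s\in[\sqrt n,n]$, set
$$\delta=\frac{\sqrt\epsilon}{96},\quad \gamma=\frac\delta L,\quad R=\Big\lceil\frac{L\Delta}{\delta^2}\Big\rceil,\quad \beta=1+\Big\lfloor\frac{\sigma^2}{s\delta^2}\Big\rfloor,\quad K=\Big\lfloor\log_2\frac ns\Big\rfloor.$$
For $0\le k\le K$, set
$$\omega_k=2^{-\min\{k,K-k\}/2},\qquad n_k=\lceil s2^k\omega_k\rceil,\qquad \eta_k^2=(4^k+s)\delta^2.$$
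Let $\hat g_i(x)$ be the average of $\beta$ fresh stochastic gradients of node $i$ at $x$. Let $Q_k$ round each coordinate at random, without bias, to a neighboring multiple of $\eta_k/\sqrt p$. Its variance is at most $\eta_k^2/4$. Integers are sent in a self-delimiting code that spends $\mathcal O(\log(2+a^2))$ bits on the integer $a$.

**Algorithm 1 (NSGT).** Set $x_0=0$ and $\hat y_i=0$ for all $i$. For $t=0,\dots,R-1$:

1. Let $k$ be the largest integer in $\{0,\dots,K\}$ such that $2^k$ divides $t$. Set $y^0=\dots=y^{k-1}=0$.
2. If $k=K$, each node sets $\hat y_i=Q_K(\hat g_i(x_t))$ and broadcasts the change in $\hat y_i$. Set $y^K=\frac1n\sum_i\hat y_i$.
3. If $k<K$, the seed selects $n_k$ nodes uniformly without replacement. Each broadcasts $Q_k(\hat g_i(x_t)-\hat g_i(x_{t-2^k}))$. Let $y^k$ be the average of these messages.
4. All nodes form $y_t=\sum_{k'=0}^Ky^{k'}$ and $x_{t+1}=x_t-\gamma y_t/\|y_t\|$, with no move if $y_t=0$.

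Output a uniformly chosen point among $x_0,\dots,x_{R-1}$.

With i.i.d. data, any integer $s\in[1,n]$ is allowed: run NSGT on only $s$ of the nodes, so that $K=0$. For $s=1$ nothing is transmitted.

## III. Main Results

### A. Lower and Upper Bounds

**Theorem 1.** *Suppose Assumption 3 holds. If an algorithm in the broadcast model solves all i.i.d. instances satisfying Assumptions 1 and 2, then*
$$N\ \ge\ c\Bigg(\underbrace{T}_{\text{sequential depth}}+\underbrace{\frac{T\sigma^2}{n\epsilon}}_{\text{sampling limit}}+\underbrace{\frac{T\sigma^2}{\epsilon\,(1+B/(pT))}}_{\text{trade-off}}\Bigg).\tag{2}$$
*This remains true if the gradient noise is promised to be $\mathcal N(0,\sigma^2\mathbf I/p)$.*

*Proof.* See Section IV-B.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $T\ge1$. NSGT, stopped if it exhausts its bit budget, solves Problem (1) in the broadcast model with $N=\mathcal O(T+T\sigma^2/(s\epsilon))$ and the following budgets.*

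**i) I.i.d. data:** *For every integer $1\le s\le n$, $B=\mathcal O((s-1)pT)$.*

**ii) Non-i.i.d. data:** *If $\frac1n\sum_i\|\nabla f_i(0)\|^2\le G^2$, then for every $\sqrt n\le s\le n$,*
$$B=\mathcal O\big(spT+np\log(2+G^2/\epsilon)\big).$$

*Proof.* See Section IV-C.

Part ii) bounds the heterogeneity only at the initial point.

### B. Pareto-optimal Trade-offs

**Corollary 1.** *Under Assumptions 1–3, the frontier for i.i.d. data satisfies, for every $B\ge0$,*
$$N^*(B)=\Theta\left(T+\frac{T\sigma^2}{\epsilon\min\{n,\,1+B/(pT)\}}\right).\tag{3}$$
*The same formula holds for the non-i.i.d. class of Theorem 2 ii), provided that $G^2\ge2L\Delta$ and $B\ge Cp\big(\sqrt n\,T+n\log(2+G^2/\epsilon)\big)$.*

*Proof.* For the upper bound, take the largest $s$ that Theorem 2 allows within the budget. The lower bound is Theorem 1. It applies to the second class because every i.i.d. instance has $\|\nabla f(0)\|^2\le2L\Delta$. ∎

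**Remark 1.** For i.i.d. data with $\sigma^2\ge n\epsilon$ and $pT\le B\le npT$, the frontier (3) is the hyperbola
$$B\cdot N^*(B)=\Theta\big(pL^2\Delta^2\sigma^2/\epsilon^3\big).$$
In particular, for large $n$, linear speedup requires $\Omega(npT)$ bits. On a well-connected graph, Acc-FlexGT with $\lceil\sigma^2/(n\epsilon)\rceil$ local steps broadcasts $npT$ real numbers, up to logarithmic factors [1]. Hence, in the worst case, no scheme that keeps linear speedup can save more than those logarithms and the word length.

To state the result for graphs, let $\operatorname{mc}(i,i')$ be the minimum capacity of a cut separating $i$ from $i'$. Define
$$\lambda_s=\max_{|S|=s}\ \min_{i\ne i'\in S}\operatorname{mc}(i,i'),\qquad\lambda_1=\infty,\qquad \ell_n=1+\lfloor\log_2n\rfloor.$$

**Theorem 3.** *Consider the network model and the class of i.i.d. instances, under Assumptions 1–3.*

**i) Every graph:** *Suppose also that $T\ge C_0\ell_n^2$. For every algorithm that solves the class, there is an $s\in\{1,\dots,n\}$ with*
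$$A\ge\frac{c}{\ell_n^3}\cdot\frac{pT}{\lambda_s}\qquad\text{and}\qquad N\ge\frac c{\ell_n^3}\Big(T+\frac{T\sigma^2}{s\epsilon}\Big).$$

**ii) Bounded ingress:** *Suppose each node that makes queries has total incident capacity at most $b$. Then every algorithm that solves the class has $A\ge cpT/b$ or $N\ge cT\sigma^2/\epsilon$.*

**iii) Achievability:** *For every $s\in\{1,\dots,n\}$, the class can be solved with*
$$A=\mathcal O\Big(T\Big(\frac p{\lambda_s}+n\Big)\log(npT)\Big),\qquad N=\mathcal O\Big(T+\frac{T\sigma^2}{s\epsilon}\Big),$$
*and with $A=0$ if $s=1$.*

*Proof.* See Section IV-D.

**Remark 2.** If also $p\ge n\lambda_2$, parts i) and iii) show that the frontier is, up to logarithmic factors, the staircase with corners $(pT/\lambda_s,\ T+T\sigma^2/(s\epsilon))$. Part ii) allows a server of unlimited total capacity that makes no queries. It is the counterpart, in our synchronous bit model, of the limited-scalability theorem of [8]. It has no logarithmic factors and no restriction on the encoder.

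## IV. Complexity Analysis

**Proof sketch.** The hard function has $J$ stages. Stage $j$ hides long *keys* and a short *label*. The gradient carries a noisy signal about the keys only when all earlier labels are in place. A query close to the last key reveals the label.

Giving each stage its own coordinates would leave keys of dimension $p/J$ and lose a factor of $J$. Instead, all stages store their keys in the same coordinates, and a selector assigns these coordinates to the first unfinished stage. The selector's smoothness does not grow with $J$ (Lemma 4), and the function has no approximate stationary point before the last stage is finished (Lemma 1). A successful algorithm must therefore finish some stage with an $\mathcal O(1/J)$ share of both budgets (Lemma 3). Bounds for Gaussian mean estimation (Lemmas 5 and 6) then apply.

### A. Key Lemmas

We fix three smooth radial maps. Their first and second derivatives are bounded by absolute constants in every dimension.

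- $\chi(u)=\bar\chi(\|u\|)\,u/\|u\|$, where $\bar\chi(t)=t$ on $[0,2]$, $0\le\bar\chi'\le1$, and $\bar\chi$ is constant on $[3,\infty)$. Thus $\|\chi\|\le3$, and the Jacobian satisfies $\|\chi'\|\le1$. For a unit vector $\theta$, put $\psi_\theta(u)=3+\langle\theta,\chi(u)\rangle\in[0,6]$.
- $q=\cos^2\phi$, where $\phi$ is radially nondecreasing, equals $0$ for $\|u\|\le1/8$, and equals $\pi/2$ for $\|u\|\ge1/4$.
- $w$ takes values in $[0,1]$, is radially nonincreasing and constant near $0$, vanishes for $\|u\|\ge1/2$, and has $\|\nabla w\|\ge1$ for $1/8\le\|u\|\le1/4$.

Split $x\in\mathbb R^p$ into blocks $u_1,\dots,u_J\in\mathbb R^d$, blocks $v_1,\dots,v_\ell\in\mathbb R^m$, and any remaining coordinates. The *secrets* of stage $j$ are, in order, the keys $\theta_{j,1},\dots,\theta_{j,\ell}\in\mathbb S^{m-1}$ and the label $\zeta_j\in\mathbb S^{d-1}$. Only Theorem 3 i) needs $\ell>1$. Define
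$$q_j=q(u_j-\zeta_j),\qquad a_j=(1-q_j)\prod_{i<j}q_i,$$
$$h_j=\psi_{\theta_{j,1}}(v_1)+\sum_{r=2}^{\ell}q(v_{r-1}-\theta_{j,r-1})\,\psi_{\theta_{j,r}}(v_r)+q(v_\ell-\theta_{j,\ell})\,\psi_{\zeta_j}(u_j),$$
and $H=\sum_ja_jh_j$.

Along any unit-speed line, $h_j$ and its first two derivatives are at most $C\ell$ in absolute value. Lemma 4 and the product rule therefore give
$$0\le H\le C_1\ell,\qquad\|\nabla H\|\le C_1\ell,\qquad\|\nabla^2H\|\le C_1\ell.\tag{4}$$
With $\Lambda=C_1\ell+3$, the hard function is
$$F(x)=\tfrac12\|x\|^2-\Lambda\sum_{j=1}^Jw(u_j-\zeta_j)-H(x).\tag{5}$$
We say that $x$ *hits* $\zeta_j$ if $\|u_j-\zeta_j\|\le1/2$, and that it hits $\theta_{j,r}$ if $\|v_r-\theta_{j,r}\|\le1/2$.

**Lemma 1.** *The gradient of $F$ is $C_2\ell$-Lipschitz, and $F(0)-\inf F\le C_2\ell J$, for some $C_2\ge1$. Every $x$ with $\|\nabla F(x)\|\le1/8$ hits $\zeta_J$.*

*Proof.* The terms $w(u_j-\zeta_j)$ act on disjoint blocks, so (4) gives $\|\nabla^2F\|\le1+C\Lambda+C_1\ell$. Also $F(0)\le0$ and $F\ge-\Lambda J-C_1\ell$.

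Now let $\|\nabla F(x)\|\le1/8$. If $1/8\le\|u_j-\zeta_j\|\le1/4$ for some $j$, then
$$\|\nabla_{u_j}F\|\ge\Lambda-\tfrac54-C_1\ell>1,$$
which is impossible. So each $q_j$ is identically $0$ or identically $1$ near $x$. Suppose some $q_j$ is zero, and take the first such $j$. Then $H=h_j$ near $x$.

Let $(v,\theta)$ run through the pairs $(v_1,\theta_{j,1}),\dots,(v_\ell,\theta_{j,\ell}),(u_j,\zeta_j)$. Assume inductively that the coefficient of $\psi_\theta(v)$ in $h_j$ equals $1$ at $x$, as it does for the first pair. Since $q$ and $w$ are radially nonincreasing and $\psi\ge0$,
$$\nabla_vF=v-\chi'(v)^\top\theta+\alpha(v-\theta)$$
for some $\alpha\ge0$, with $\alpha=0$ if $\|v-\theta\|\ge1/2$.

If $\|v\|>2$, this vector has norm greater than $1$. Hence $\|v\|\le2$, and the vector equals $(1+\alpha)(v-\theta)$. It follows that $\|v-\theta\|\le1/8$ and $q(v-\theta)=1$, which continues the induction. The last pair gives $q_j=1$, a contradiction. Thus all $q_j$ equal $1$, and $x$ hits $\zeta_J$. ∎

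Next we describe what a query can reveal. For $1\le r\le\ell$, let $h_j^{r}$ be the sum of the first $r$ terms of $h_j$, and put
$$F^{j,r}=\tfrac12\|x\|^2-\sum_{i<j}\big(\Lambda w(u_i-\zeta_i)+a_ih_i\big)-h_j^{r}\prod_{i<j}q_i.$$
This function involves no secret that comes after $\theta_{j,r}$.

**Lemma 2.**

*a) If $x$ hits none of $\theta_{j,\ell},\zeta_j,\dots,\zeta_J$, then $\nabla F(x)=\nabla F^{j,\ell}(x)$.*

*b) If $x$ hits none of $\theta_{j,r},\dots,\theta_{j,\ell}$, then $\nabla F^{j,\ell}(x)=\nabla F^{j,r}(x)$.*

*c) We have $\nabla F^{j,r}(x)=\mu(x)+D(x)\theta_{j,r}$, where $\mu$ and $D$ involve only secrets before $\theta_{j,r}$, and $\|D(x)\|\le C_3$.*

*Proof.* In a), the functions $q(v_\ell-\theta_{j,\ell})$, $q_i$ and $w(u_i-\zeta_i)$, for $i\ge j$, vanish near $x$. In b), every omitted term has a factor $q$ that vanishes near $x$.

In c), the only term involving $\theta_{j,r}$ is $-\Phi(x)\langle\theta_{j,r},\chi(v_r)\rangle$. Here $\Phi$ is $\prod_{i<j}q_i=1-\sum_{i<j}a_i$, multiplied by $q(v_{r-1}-\theta_{j,r-1})$ if $r>1$. We have $0\le\Phi\le1$, and Lemma 4 gives $\|\nabla\Phi\|\le C$. The bounds on $\chi$ and $\chi'$ finish the proof. ∎

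**Parameters.** Take $\ell=1$, or take $\ell=\ell_n$ and assume $T\ge C_0\ell_n^2$. All claimed lower bounds are trivial if $N>T(1+\sigma^2/\epsilon)$, with $s=1$ in Theorem 3 i), so assume the opposite. Set
$$J=\Big\lfloor\frac T{64C_2^2\ell^2}\Big\rfloor,\qquad m=\Big\lfloor\frac p{2\ell}\Big\rfloor,\qquad d=\big\lceil3\ln(12Jn(N+1))\big\rceil.$$
For large $C_0$, Assumption 3 gives $Jd+\ell m\le p$ and
$$J\ge cT/\ell^2,\qquad m\ge\max\{10^4,\,p/(4\ell)\},\qquad n\ell(N+1)\le e^{m/100}.\tag{6}$$

Draw all secrets independently and uniformly. Give every node the objective
$$f(x)=\frac{L\varrho^2}{C_2\ell}F(x/\varrho),\qquad\varrho=\frac{8C_2\ell\sqrt\epsilon}{L},$$
with samples $f(x;\xi)=f(x)+\langle\xi,x\rangle$ and $\xi\sim\mathcal N(0,\sigma^2\mathbf I/p)$. By Lemma 1, Assumptions 1 and 2 hold. Since $\nabla f(x)=8\sqrt\epsilon\,\nabla F(x/\varrho)$, we work with $F$ from now on, and a successful output must hit $\zeta_J$.

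In these units the noise is $\mathcal N(0,C_3^2\nu\mathbf I)$, where
$$\nu=\frac{\sigma^2}{64C_3^2\epsilon p},\qquad\text{so that}\qquad \nu m\ge\frac{c\sigma^2}{\ell\epsilon}.\tag{7}$$
By Lemma 2 c), one noisy gradient of $F^{j,r}$, at any point, can be generated from the earlier secrets and one sample $X\sim\mathcal N(\theta_{j,r},\nu\mathbf I)$. It suffices to return
$$\mu+DX+\sqrt\nu\,(C_3^2\mathbf I-DD^\top)^{1/2}\xi',\tag{8}$$
where $\xi'$ is an independent standard Gaussian vector.

We also need a small-ball estimate. If $\theta$ is uniform on $\mathbb S^{m-1}$, then for every fixed $v$,
$$\mathbb P(\|v-\theta\|\le1/2)\le e^{-m/3}.\tag{9}$$
Indeed, the event forces $\langle\theta,v/\|v\|\rangle\ge\sqrt3/2$, and the cap $\{\langle\theta,e\rangle\ge t\}$ of a unit vector $e$ has measure at most $e^{-mt^2/2}$ [20]. The same holds with $d$ in place of $m$.

**Lemma 3.** *Suppose an algorithm solves these instances with $N$ computation steps and communication budget $M$, where $M=B$ or $M=A$. Put $\tau=\lfloor4N/J\rfloor$. Then there are a stage $j$, values of the secrets of earlier stages, and a fixed state of the algorithm with the following property.*

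*Draw the keys of stage $j$ uniformly, resume the algorithm from that state, and answer all queries with noisy gradients of $F^{j,\ell}$. With probability greater than $1/4$, some query hits $\theta_{j,\ell}$ after at most $\tau$ further computation steps have been answered and at most $4M/J$ further communication has been spent.*

*In particular, $\tau\ge1$.*

*Proof.* Define an idealized run with a counter $j$, initially $1$. Once the queries of a computation step have been chosen, increase $j$ for as long as $j\le J$ and one of them hits $\theta_{j,\ell}$. If then $j>J$, stop. Otherwise answer the queries with noisy gradients of $F^{j,\ell}$. *Phase $j$* is the part of the run during which the counter equals $j$.

Let $E$ be the event that, for some $i$, a query or the output hits $\zeta_i$ while the updated counter is at most $i$. The run up to the end of phase $i$ does not involve $\zeta_i$. So (9) gives
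$$\mathbb P(E)\le J(nN+1)e^{-d/3}\le1/12.$$

Couple the real and idealized runs by using the same seed and noise. Outside $E$, Lemma 2 a) shows that they agree for as long as the counter is at most $J$. A successful output hits $\zeta_J$. Therefore all $J$ phases are completed with probability at least $2/3-1/12>1/2$.

Call a phase *cheap* if it is completed with at most $\tau$ answered steps and at most $4M/J$ communication. If all phases are completed, at least $J/2$ are cheap. So some phase $j$ is cheap with probability greater than $1/4$.

Condition on the seed, the secrets of earlier stages, and the history up to the moment when the counter becomes $j$. The keys of stage $j$ have not yet been used, so they are still independent and uniform. For some value of the conditioning variables, the phase is cheap with conditional probability greater than $1/4$. This is the stated property.

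Finally, if $\tau=0$, the queries in question are independent of the keys. By (6) and (9), they hit with probability at most $ne^{-m/3}<1/4$. ∎

### B. Proof of Theorem 1

Take $\ell=1$ and apply Lemma 3. Since $\tau\ge1$, we have $N\ge J/4\ge cT$. This settles the case $\sigma=0$, so let $\sigma>0$. Put
$$\theta=\theta_{j,1},\qquad B'=4B/J,\qquad\rho=\tau/(\nu m).$$

Give node $i$, in advance, a list $X_i$ of $\tau$ independent samples from $\mathcal N(\theta,\nu\mathbf I)$. By (8), the nodes can simulate the resumed run, each using only its own list and the record. Stop the simulation when the queries of step $\tau+1$ have been chosen, when the cost exceeds $B'$, or when the algorithm terminates. Fix the auxiliary Gaussian vectors so that a hit still has probability greater than $1/4$.

**Sampling limit.** Every query is a function of $n\tau$ samples. Lemma 5 and (6) give
$$\tfrac14<\exp\big(m(\tfrac1{100}+\tfrac{n\rho}2-\tfrac16)\big),$$
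so $n\rho\ge1/6$.

**Trade-off.** Given the preceding record, each new entry is a conjunction of conditions on the individual lists. This is true of a bit, of a smallest flagged index, and of silence. Hence the possible records partition the sample space into product sets.

To count them, assign weight $1/2$ to each bit value, $1/(n(N+1))$ to each flagged index, and $N/(N+1)$ to silence. Multiply the weights along a record. The weights of complete records sum to at most $1$. A record contains at most $N$ silences, and its cost exceeds $B'$ by at most the cost of one entry. So its weight is at least
$$\frac{2^{-B'}}{2e\,n(N+1)}.$$
By (6), there are at most $e^{B'+m}$ records.

Each query of node $i$ is a function of $X_i$ and the record. Lemma 6 therefore gives
$$\frac14<\frac{12}m+24\rho\Big(1+\frac{B'}m\Big)+n\,e^{(\rho/2-1/24)m}+nNe^{-m/6}.$$
If $\rho(1+B'/m)\le1/200$, then (6) makes the right side smaller than $1/4$. Hence $\rho(1+B'/m)>1/200$.

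By (6) and (7),
$$N\ge\frac{J\tau}4=\frac{J\nu m\rho}{4}\ge\frac{cT\sigma^2}{\epsilon}\,\rho,\qquad\frac{B'}m\le\frac{CB}{pT}.$$
The two lower bounds on $\rho$ yield the last two terms of (2). ∎

### C. Proof of Theorem 2

We prove ii) first, and initially ignore the bit budget.

**Tracking error.** At iteration $t$, define the snapshots $z^k=x_{2^k\lfloor t/2^k\rfloor}$, so that $z^0=x_t$. Then $y_t-\nabla f(x_t)=\sum_ke^k$, where
$$e^K=y^K-\nabla f(z^K),\qquad e^k=y^k-\big(\nabla f(z^k)-\nabla f(z^{k+1})\big)\quad(k<K).$$
If $y^k$ was last assigned in step 1, then $z^k=z^{k+1}$ and $e^k=0$. The other errors were generated at distinct deterministic iterations, each with conditional mean zero. Hence they are orthogonal in expectation.

A minibatch has variance at most $s\delta^2$. Smoothness gives $\|\nabla f_i(z^k)-\nabla f_i(z^{k+1})\|\le2^k\delta$. For $k<K$, adding the variances of node sampling, two minibatches and rounding gives
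$$\mathbb E\|e^k\|^2\le\frac{4^k\delta^2+2s\delta^2+\eta_k^2/4}{n_k}\le\frac{3\delta^2}{\omega_k}\Big(\frac{2^k}s+2^{-k}\Big)\le6\omega_k\delta^2.$$
The last step uses $2^K\le n/s\le s$, which makes both $2^k/s$ and $2^{-k}$ at most $\omega_k^2$.

Since $4^K\le n$ and $s\le n$, we also have $\mathbb E\|e^K\|^2\le(s\delta^2+\eta_K^2/4)/n\le2\delta^2$. Finally $\sum_k\omega_k\le7$, so
$$\mathbb E\|y_t-\nabla f(x_t)\|\le7\delta.$$

**Descent.** For the normalized step, smoothness gives
$$f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma\|y_t-\nabla f(x_t)\|+L\gamma^2/2.$$
Summing over $t$ yields
$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\gamma R}+14\delta+\frac\delta2\le\frac{\sqrt\epsilon}6.$$
The failure probability is thus at most $1/6$.

**Costs.** Each iteration takes at most $2\beta$ computation steps, which gives the bound on $N$. The number of vector messages after iteration $0$ is at most
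$$\frac{nR}{2^K}+\sum_{k<K}\frac{n_kR}{2^k}\le16sR.$$
Such a message at level $k$ has second moment $\mathcal O(\eta_k^2)$. For $k=K$ this holds because only the change in $\hat y_i$ is sent, and consecutive snapshots are at most $2^K\gamma$ apart.

By concavity of the logarithm, each of these messages has expected length $\mathcal O(p)$. For the same reason, iteration $0$ costs $\mathcal O(np\log(2+G^2/\epsilon))$ bits in expectation. Setting the budget to six times the resulting bound adds at most $1/6$ to the failure probability. This proves ii).

For i), apply ii) to $s$ nodes with $G^2=2L\Delta$, and note that $\log(2+2T)=\mathcal O(T)$. For $s=1$ no broadcast is needed. ∎

### D. Proof of Theorem 3

**Every graph.** Take $\ell=\ell_n$ and apply Lemma 3. If $\sigma=0$, then $\tau\ge1$ proves the claim with $s=1$, so let $\sigma>0$.

Put $\lambda=Jm/(200A)$. If $A=0$, let $\lambda$ be any number larger than all cut capacities. Let $s$ be the largest index with $\lambda_s\ge\lambda$. By (6), $A\ge cpT/(\ell^3\lambda_s)$.

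Take the ranks $r(i)$ and the sets $S_i$ of Lemma 7. During $4A/J$ communication steps, at most $12\lambda A/J\le0.06m$ bits enter $S_i$.

Modify the resumed run by answering node $i$ with noisy gradients of $F^{j,r(i)}$. By Lemma 2 b), the two runs agree until some node $i$ hits a key $\theta_{j,r}$ with $r\ge r(i)$. A hit of $\theta_{j,\ell}$ is of this kind. Hence, in the modified run, such a hit occurs within the budgets of Lemma 3 with probability greater than $1/4$.

Fix $i$ and $r\ge r(i)$, and condition on all keys other than $\theta_{j,r}$. The queries of node $i$ are determined by the oracle answers inside $S_i$ and the bits entering $S_i$. No node of $S_i$ has rank above $r$. The answers at nodes of rank below $r$ do not involve $\theta_{j,r}$. At most $s$ nodes of $S_i$ have rank $r$, and by (8) their answers can be generated from $s\tau$ Gaussian samples.

For each fixed value of the incoming bits, Lemma 5 therefore applies to every query of node $i$. Take a union bound over those values, over $i$ and $r$, and over the queries:
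$$\tfrac14<e^{m/100}\;2^{0.06m}\exp\Big(\frac{s\tau}{2\nu}-\frac m6\Big).$$
This forces $s\tau>\nu m/10$. Together with $\tau\ge1$, $N\ge J\tau/4$, (6) and (7), it proves i).

**Bounded ingress.** Repeat the argument with $\ell=1$, $s=1$, and $S_i=\{i\}$ for each querying node. Either $4Ab/J>0.06m$, which gives $A\ge cpT/b$, or the last display applies and gives $N\ge cT\sigma^2/\epsilon$.

**Achievability.** For $s\ge2$, run NSGT with $K=0$ on a set $S$ attaining $\lambda_s$. In each iteration, the nodes of $S$ need the sum of $s$ integer vectors.

Since $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}+R\delta$, each integer vector has second moment $\mathcal O(pT^2)$. By Markov's inequality, with probability at least $5/6$ all entries and partial sums in the run fit in words of $\mathcal O(\log(npT))$ bits. We fix this word length, which adds at most $1/6$ to the failure probability.

View edge $e$ as $b_e$ parallel unit edges. Lau's theorem [21] states that if every cut separating two nodes of $S$ has at least $26k$ edges, then there are $k$ edge-disjoint trees, each containing $S$. As $\mathcal G$ is connected, we obtain at least $\lambda_s/52$ such trees.

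Divide the coordinates evenly among the trees. In each tree, add the words on the way to a root and send the totals back, pipelining successive coordinates. This takes $\mathcal O(p/\lambda_s+n)$ word times per iteration, which proves iii). ∎

## V. Conclusions

In high-dimensional nonconvex stochastic optimization, the trade-off between transmitted bits and parallel gradient steps is a property of the problem. For synchronous algorithms and i.i.d. data, we determined it up to constants in the broadcast model and up to logarithms on every connected undirected graph. The broadcast frontier is the same for non-i.i.d. data once the budget covers initialization and a speedup of $\sqrt n$.

We have not determined the non-i.i.d. frontier below that budget. The construction is nonconvex and gives no bound for convex objectives. It also does not cover oracles that reuse a sample at several points, since its additive noise would then cancel.

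## Appendix

We first show that the weights selecting the first unfinished stage are smooth uniformly in $J$.

**Lemma 4 (Selector).** *We have $a_j\ge0$ and $\sum_ja_j\le1$. Along every unit-speed line, $\sum_j|a_j'|\le C$ and $\sum_j|a_j''|\le C$.*

*Proof.* Put $\phi_j=\phi(u_j-\zeta_j)$. The blocks are disjoint, so along the line $\sum_j\phi_j'^2\le C$ and $\sum_j|\phi_j''|\le C$. Consider the unit vector
$$\Psi=\bigotimes_{j=1}^J(\cos\phi_j,\ \sin\phi_j).$$
Let $\Psi_I$ be obtained by replacing the factors indexed by $I$ with $(-\sin\phi_j,\cos\phi_j)$. These vectors are orthonormal, and
$$\Psi'=\sum_j\phi_j'\Psi_{\{j\}},\qquad\Psi''=\sum_j\phi_j''\Psi_{\{j\}}-\sum_j\phi_j'^2\,\Psi+2\sum_{i<j}\phi_i'\phi_j'\Psi_{\{i,j\}}.$$
Hence $\|\Psi'\|\le C$ and $\|\Psi''\|\le C$.

Let $E_j$ project onto the tensor coordinates whose first sine factor is in position $j$. These projections are mutually orthogonal, and $a_j=\|E_j\Psi\|^2$. Thus $\sum_ja_j\le1$, and the Cauchy–Schwarz inequality gives
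$$\sum_j|a_j'|\le2\|\Psi'\|,\qquad\sum_j|a_j''|\le2\|\Psi''\|+2\|\Psi'\|^2.\qquad∎$$

In the next two lemmas, $\theta$ is uniform on $\mathbb S^{m-1}$, and a guess *hits* if it lies within $1/2$ of $\theta$. For a list of $t$ independent samples from $\mathcal N(\theta,\nu\mathbf I)$, write $P_\theta$ for its law and $\Gamma_\theta=dP_\theta/dP_0$. A Gaussian integral gives
$$\mathbb E_0\Gamma_\theta^2=\mathbb E_\theta\Gamma_\theta=e^{t/\nu}.\tag{10}$$

**Lemma 5 (Estimation from samples).** *A guess computed from $t$ samples and independent randomness hits with probability at most $\exp(t/(2\nu)-m/6)$.*

*Proof.* The probability equals $\mathbb E[\Gamma_\theta\mathbf 1_{\rm hit}]$, with the samples drawn from $P_0$ independently of $\theta$. Apply Cauchy–Schwarz, (9) and (10). ∎

The first step of the next proof is the Fisher information argument of [14]. Passing from Fisher information to mutual information through a logarithmic Sobolev inequality is also known; see [22]. The last step is needed here because any one of the $n$ nodes may use its private samples to guess.

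**Lemma 6 (Estimation from a record).** *Let $m\ge3$, and let $X_1,\dots,X_n$ be lists of $\tau\ge1$ samples each, independent given $\theta$. Fix a partition of the sample space into at most $e^\kappa$ measurable product sets, and let $\Pi$ be the cell containing $(X_1,\dots,X_n)$. Suppose each node $i$ makes at most $N$ guesses, each a function of $(\Pi,X_i)$. Then some guess hits with probability at most*
$$\frac{12}m\Big(1+\frac{\tau\kappa}{(m-1)\nu}\Big)+n\,e^{\tau/(2\nu)-m/24}+nNe^{-m/6}.$$

*Proof.* Discard cells of measure zero. For a cell $\mathcal R=\prod_i\mathcal R_i$, put $g_{\mathcal R}(\theta)=\prod_iP_\theta(\mathcal R_i)$.

*Step 1: Fisher information.* Let $Z_i\sim\mathcal N(0,(\tau/\nu)\mathbf I)$ be the score of $X_i$ at $\theta$, and put
$$\bar Z_i=\nabla_\theta\ln P_\theta(\mathcal R_i)=\mathbb E_\theta[Z_i\mid X_i\in\mathcal R_i].$$
For every vector $v$, Jensen's inequality gives
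$$e^{\langle v,\bar Z_i\rangle}\le e^{\tau\|v\|^2/(2\nu)}/P_\theta(\mathcal R_i).$$
Choosing $v=\nu\bar Z_i/\tau$ yields $\|\bar Z_i\|^2\le(2\tau/\nu)\ln(1/P_\theta(\mathcal R_i))$.

The identity $\sum_{\mathcal R}\prod_iP_{\theta_i}(\mathcal R_i)=1$ holds for all $\theta_1,\dots,\theta_n\in\mathbb R^m$. Differentiating it in $\theta_i$ and $\theta_{i'}$, for $i\ne i'$, shows that $\sum_{\mathcal R}g_{\mathcal R}\langle\bar Z_i,\bar Z_{i'}\rangle=0$. Therefore
$$\sum_{\mathcal R}\frac{\|\nabla g_{\mathcal R}\|^2}{g_{\mathcal R}}=\sum_{\mathcal R}g_{\mathcal R}\sum_i\|\bar Z_i\|^2\le\frac{2\tau}\nu\sum_{\mathcal R}g_{\mathcal R}\ln\frac1{g_{\mathcal R}}\le\frac{2\tau\kappa}\nu.$$

*Step 2: Information in the record.* The logarithmic Sobolev inequality on $\mathbb S^{m-1}$ [23] states that every smooth $g>0$ satisfies
$$\mathbb E\Big[g\ln\frac g{\mathbb Eg}\Big]\le\frac1{2(m-1)}\,\mathbb E\frac{\|\nabla g\|^2}g.$$
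Put $\iota_0=\ln\big(g_\Pi(\theta)/\bar g_\Pi\big)$, where $\bar g_{\mathcal R}$ is the average of $g_{\mathcal R}$ over the sphere. Summing the inequality over the cells gives
$$\mathbb E\,\iota_0\le\frac{\tau\kappa}{(m-1)\nu}.$$
Since $\mathbb Ee^{-\iota_0}=1$, the negative part of $\iota_0$ has mean at most $1$. By Markov's inequality, $\mathbb P(\iota_0>m/12)$ is at most the first term of the claimed bound.

*Step 3: Private samples.* On the event $\Pi=\mathcal R$, define $\iota_i$ by
$$e^{\iota_i}=\Gamma_\theta(X_i)\,\frac{P_0(\mathcal R_i)}{P_\theta(\mathcal R_i)}.$$
The fraction equals $\mathbb E_\theta[\Gamma_\theta(X_i)^{-1}\mid\Pi]$, so it has mean $1$. Cauchy–Schwarz and (10) give $\mathbb Ee^{\iota_i/2}\le e^{\tau/(2\nu)}$. Thus the probability that $\iota_i>m/12$ for some $i\ge1$ is at most the second term.

Consider the reference law in which $\Pi$ has its marginal distribution, $X_i$ is drawn from $P_0(\cdot\mid\mathcal R_i)$ given $\Pi=\mathcal R$, and $\theta$ is uniform and independent of both. The true law of $(\theta,\Pi,X_i)$ has density $e^{\iota_0+\iota_i}$ with respect to it. Under the reference law, a guess hits with probability at most $e^{-m/3}$ by (9).

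Under the true law, a given guess of node $i$ therefore hits while $\iota_0,\iota_i\le m/12$ with probability at most $e^{-m/6}$. Summing over all guesses gives the third term. ∎

The last lemma peels a Gomory–Hu tree. The use of such trees, and of Steiner tree packings, for optimization under bandwidth limits follows [9].

**Lemma 7 (Ranks).** *Let $\lambda>0$, and let $s$ be the largest index with $\lambda_s\ge\lambda$. There are ranks $r(i)\in\{1,\dots,\ell_n\}$ and sets $S_i\ni i$ such that, for every node $i$:*

- *the edges leaving $S_i$ have total capacity at most $3\lambda$;*
- *every node of $S_i$ has rank at most $r(i)$;*
- *at most $s$ nodes of $S_i$ have rank $r(i)$.*

*Proof.* By [24], there is a weighted tree on $\mathcal V$ with two properties. Deleting a tree edge gives a cut of $\mathcal G$ whose capacity is the weight of that edge. Also, $\operatorname{mc}(i,i')$ is the least weight on the tree path from $i$ to $i'$.

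Contract all tree edges of weight at least $\lambda$. The result is a tree $\mathcal T$ whose vertices are classes of at most $s$ nodes, and whose edges define cuts of capacity less than $\lambda$.

In round $r=1,2,\dots$, let $U$ be the set of classes still unranked. Give rank $r$ to every class $\mathcal C\in U$ for which at most three components of $\mathcal T-\mathcal C$ meet $U$. For $i\in\mathcal C$, let $S_i$ consist of all nodes outside those components. Its boundary has capacity at most $3\lambda$. It contains no class of $U$ other than $\mathcal C$, so its other nodes have smaller rank.

A class that stays unranked has degree at least four in the smallest subtree containing $U$. All leaves of this subtree lie in $U$, and a tree has at least twice as many leaves as vertices of degree at least four. So at most a third of $U$ survives each round, and no class remains after $\ell_n$ rounds. ∎
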